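# Better NTK Conditioning with All Layers Trained: When Depth Helps in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Bi, Hui and Liu showed that ReLU activation and depth lower the condition number of the neural tangent kernel (NTK) when only the first layer is trained. With all layers trained, their comparison covers two nearly parallel inputs. We treat all layers and arbitrary datasets. Let $\kappa_L$ be the condition number of the infinite-width NTK of depth $L$ on $n$ non-parallel unit vectors. We prove that: (a) beyond an absolute depth $L_0$, *every* additional layer strictly decreases $\kappa_L$, whatever the size, dimension and separation of the dataset; (b) at every depth $L\ge1$, adding layers decreases $\kappa_L$ as soon as $\kappa_L\ge Cn$; and (c) the ReLU network is better conditioned than the linear network as soon as $\kappa_0\ge C(n+n^2/L^2)$, and this threshold has the optimal order. Statements (b) and (c) extend to inputs of unequal norms. Examples show that (a) fails at small depths and for unequal norms.

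## 1 Introduction

The worst-case speed of gradient descent on a wide neural network is governed by the condition number of its neural tangent kernel [2, 4]. Liu, Bi, Hui and Liu [1] observed in experiments that this number drops when ReLU activations are switched on, and drops again with each additional layer. Their main theorem [1, Theorem 4.2] establishes both effects when only the first layer is trainable. Their experiments, however, use the kernel of all layers. For that kernel, they prove the comparison only for two inputs at a small angle [1, Theorem F.1].

In this paper, we prove the comparison for the kernel of all layers and for any number of inputs. The first-layer argument does not carry over. There, an additional layer multiplies the kernel entrywise by a correlation matrix, which can only shrink the range of the spectrum. When all layers are trained, the new layer also *adds* its own feature Gram matrix, which at large depth is nearly of rank one. This can make the conditioning worse: on orthonormal inputs, each of the first four layers does so.

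Specifically, we first show that on normalized data this harm is confined to a bounded number of layers. There is an absolute constant $L_0$ with
$$\kappa_{L_0}>\kappa_{L_0+1}>\kappa_{L_0+2}>\cdots$$
for all datasets at once. At depth $L_0$ the kernel can still be arbitrarily ill conditioned, so this does not follow from an expansion around the infinite-depth limit.

We further show that at the remaining depths, and for unequal norms, a layer can do harm only if the condition number is already small.

**Contributions.** With all layers trainable:

- Beyond an absolute depth, the smallest eigenvalue of the normalized NTK grows at least logistically and the largest one decreases, on every normalized dataset (Theorem 4.1).
- At every depth $L\ge1$, deeper networks are better conditioned once the condition number exceeds a constant multiple of the norm-weighted sample size (Theorem 4.2).
- We determine, up to constants, the worst condition number of a ReLU network given that of the linear network (Theorem 4.3).

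Section 2 fixes the setting. Sections 3 and 4 state the results on separation and conditioning, Section 5 gives their meaning for optimization, and Section 6 concludes. The proofs are in the appendices.

### 1.1 Related work

The infinite-depth behavior of the NTK was studied by Xiao et al. [5] and Hayou et al. [6]. Apart from [1], the closest work is that of Terjék and González-Sánchez [7], who bound the rate at which the condition number approaches its limit, with constants depending on the dataset. Agarwal et al. [8] give upper bounds on the condition number that improve exponentially with depth for centered activations, a class that excludes ReLU. Lower bounds on the smallest eigenvalue under distributional or separation assumptions appear in [9, 10]. These estimates do not compare consecutive depths uniformly over datasets. To our knowledge, no such comparison was known for the ReLU kernel of all layers.

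Several of our tools come from earlier work. The coordinate $w$ of Appendix A, its one-step expansion, and the approximation of the kernel by $w/4-1/8$ appear on the real line in [7], up to normalization. We extend them to a complex domain by the usual analysis of a parabolic fixed point [14]. Chen and Xu [11] applied singularity analysis [13] to the NTK at a fixed depth, and Bietti and Bach [12] used related endpoint expansions; we need estimates uniform in depth. Subtracting a diagonal matrix before applying the Schur product theorem is a standard device, and eigenvalue bounds of this type are used for deep kernels in [8]. The sign properties in Appendix B are instances of the theory of Stieltjes functions [15].

## 2 Setup and Preliminaries

**Notations.** The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute unless stated otherwise. "Large $L$" means larger than an absolute constant. We write $\odot$ for the entrywise product, $\preceq$ for the positive semidefinite order, and $\mathbf 1$ for the all-ones vector. The $j$-th coefficient of a power series $\psi(s)$ is $[\psi]_j$, and $\psi\ll\chi$ means $[\psi]_j\le[\chi]_j$ for all $j\ge0$. All series below converge absolutely on $[-1,1]$.

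**Data.** A dataset consists of $n\ge2$ nonzero, pairwise non-parallel vectors $\mathbf x_i\in\mathbb R^d$. It is *normalized* if all $\|\mathbf x_i\|=1$. Let $S$ be the matrix of cosines of the pairwise angles, and put
$$D=\operatorname{diag}(\|\mathbf x_i\|),\qquad N=\frac{\sum_i\|\mathbf x_i\|^2}{\min_i\|\mathbf x_i\|^2}.$$
For normalized data, $N=n$. The matrix $\psi[S]$ has entries $\psi(S_{ij})$.

**Network and NTK.** We use the bias-free network of [1], with $L$ hidden layers of width $m$ and independent standard Gaussian weights:
$$\alpha^{(0)}=\mathbf x,\qquad \alpha^{(l)}=\sqrt{2/m}\,\max\{0,W^{(l)}\alpha^{(l-1)}\},\qquad f=W^{(L+1)}\alpha^{(L)}.$$
The NTK is the Gram matrix of the gradients $\nabla f(\mathbf x_i)$ with respect to **all** weights. Define
$$\rho(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{\pi},\qquad \rho'(s)=\frac12+\frac{\arcsin s}{\pi}.$$
Let $\rho_l$ be the $l$-th iterate of $\rho$, with $\rho_0(s)=s$, and let $a_l=\rho'(\rho_l)$. As $m\to\infty$, the NTK converges in probability to $K_L=D\,k_L[S]\,D$, where [2, 3]
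$$k_L=\sum_{l=0}^L\rho_l\prod_{i=l}^{L-1}a_i,\qquad\text{equivalently}\qquad k_0=s,\quad k_{L+1}=a_Lk_L+\rho_{L+1}. \tag{1}$$
We put $\bar k_L=k_L/(L+1)$. The series $\rho_l$, $a_l$ and $\bar k_L$ have nonnegative coefficients summing to $1$.

**Condition number.** Let $\kappa_L=\lambda_{\max}(K_L)/\lambda_{\min}(K_L)$. It is finite for $L\ge1$, since $k_L$ has infinitely many positive coefficients and $S^{\odot j}\to I$.

**Schur products.** The Schur product theorem gives two facts that we use throughout.

- **(S1)** If $\psi\ll\chi$, then $\psi[S]\preceq\chi[S]$. If $[\psi]_j\le[\chi]_j$ only for $j\ge1$, the inequality of quadratic forms holds on $\mathbf 1^\perp$.
- **(S2)** Suppose that each $A_t$ has constant diagonal $d_t$ and $A_t\succeq\operatorname{diag}(\nu_{t,i})_i$. Then
$$A_1\odot\cdots\odot A_M\succeq\operatorname{diag}\Big(\prod_td_t-\prod_t(d_t-\nu_{t,i})\Big)_i.$$

In (S2), the difference of the two sides is the entrywise product of the matrices $A_t-\operatorname{diag}(\nu_{t,i})_i$.

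### 2.1 The linear baseline

Without activations, the infinite-width NTK is a multiple of the input Gram matrix $K_0=DSD$ at every depth [1, Section 2.1]. Its condition number is therefore $\kappa_0$, which may be infinite.

## 3 Separation in model gradient space

If two inputs have cosine $s$, the angle $\phi_L$ between their model gradients satisfies $\cos\phi_L=\bar k_L(s)$. Its behavior is described by the variables
$$\gamma=\frac{\sqrt2}{3\pi},\qquad \zeta=\sqrt{1-s},\qquad u=\gamma L\zeta,\qquad v=\frac1{1+u}.$$

**Lemma 3.1.** *For large $L$ there is a number $\beta_L=\frac14+O(1/L)$ such that, uniformly in $s\in[-1,1]$,*
$$k_L=\frac L4(1+v+v^2+v^3)+\frac38\log(1+u)-\frac18+O(|v|+|\zeta|), \tag{2}$$
$$k_{L+1}-k_L=\beta_L+\frac34v^4+O(|v|/L), \tag{3}$$
$$\bar k_L\ge\frac14+\frac{\log L}{6L}. \tag{4}$$
*Moreover, (2) and (3) hold on the complex domain $\Omega_L$ of Appendix A.*

The complex version matters because entrywise errors can grow by a factor $n$ in operator norm. Complex estimates control power series coefficients, and (S1) then gives matrix inequalities with no dependence on $n$.

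**Theorem 3.2 (Better separation for all pairs).** *There is an absolute constant $L_0$ such that $\phi_L<\phi_{L+1}<\arccos\frac14$ for every $L\ge L_0$ and every pair of non-parallel inputs.*

## 4 Better NTK conditioning with all layers trained

Better separation of each pair does not by itself control the smallest eigenvalue for $n$ points. Our main theorem does.

**Theorem 4.1 (Every further layer helps).** *There is an absolute constant $L_0$ with the following property. For every normalized dataset and every $L\ge L_0$, the number $\mu_L=\lambda_{\min}(K_L)/(L+1)$ lies in $(0,\frac34)$, and*
$$\mu_{L+1}\ge\mu_L+\frac{\mu_L(\frac34-\mu_L)}{4(L+2)},\qquad \frac{\lambda_{\max}(K_{L+1})}{L+2}<\frac{\lambda_{\max}(K_L)}{L+1}.$$
*In particular, $\kappa_L$ is strictly decreasing for $L\ge L_0$. Its limit is $(n+3)/3$.*

The limit itself is known [5, 7]. The value $(n+4)/3$ in [1, Theorem 4.3] is an arithmetic slip: the top eigenvalue of $\frac34I+\frac14\mathbf 1\mathbf 1^T$ is $(n+3)/4$.

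The idea of the proof is as follows. By (3), a new layer adds roughly $\frac34v^4[S]$ and a positive constant matrix. The factorization
$$\frac34v^4=\frac{v+v^2+v^3}{4}\cdot v\cdot\frac3{3+3u+u^2} \tag{5}$$
writes $\frac34v^4$ as a product of three positive semidefinite kernels. We bound the smallest eigenvalue of each in terms of $\mu_L$, and (S2) shows that their product has smallest eigenvalue above $\mu_L$. The logarithm in (4) makes this gain larger than the errors.

**Every depth, arbitrary norms.** Without the assumptions of Theorem 4.1, depth still helps on every ill-conditioned dataset.

**Theorem 4.2.** *There are absolute constants $c,C$ such that, for every dataset and every $L\ge1$ with $\kappa_L\ge CN$,*
$$\kappa_{L+1}\le(1-c/L)\,\kappa_L,\qquad\text{and}\qquad \kappa_{L'}<\kappa_L\quad\text{for all }L'>L.$$
*For large $L$, the first inequality already holds when $\kappa_L\ge2N$.*

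**With and without ReLU.** The comparison with the linear network has a different threshold.

**Theorem 4.3.** *For every dataset and every $L\ge1$,*
$$\kappa_L\le CN\big(1+\sqrt{\kappa_0}/L\big).$$
*Conversely, for every $n\ge2$ and every prescribed $\kappa_0\in[1,\infty)$, there is a normalized dataset with $\kappa_L\ge cn(1+\sqrt{\kappa_0}/L)$ for all $L\ge1$.*

Thus $\kappa_L<\kappa_0$ whenever $\kappa_0\ge C'(N+N^2/L^2)$, and this can fail at every value $1\le\kappa_0\le c'(n+n^2/L^2)$.

**The hypotheses are needed.**

**Proposition 4.4.**

(a) *For $n$ orthonormal inputs, $\kappa_0<\kappa_1<\dots<\kappa_4$ and $\kappa_1>n/6$.*

(b) *For every large $L$ there is a dataset of four inputs, of unequal norms, with $\kappa_{L+1}>\kappa_L>N$.*

So neither the depth restriction nor the normalization can be removed from Theorem 4.1. At large depth, the threshold $2N$ in Theorem 4.2 is optimal within a factor $2$.

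## 5 Consequences for optimization

Consider gradient descent on the squared loss of the linearized network, with step size $1/\lambda_{\max}(K_L)$. Each step multiplies the residual by $I-K_L/\lambda_{\max}(K_L)$. In the worst case over the labels, $t$ steps therefore reduce its norm by exactly the factor $(1-1/\kappa_L)^t$. By Theorem 4.1, every layer beyond $L_0$ strictly improves this rate on every normalized dataset.

For a fixed dataset and two fixed depths, the strict inequalities of Section 4 also hold for finite-width kernels at initialization, with probability tending to $1$ as $m\to\infty$. This follows from convergence of the NTK and continuity of eigenvalues.

## 6 Conclusion and discussions

The conditioning benefit of ReLU and depth survives the training of all layers. It is unconditional on normalized data beyond a fixed depth, and otherwise holds above the thresholds of Theorems 4.2 and 4.3.

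We have not computed $L_0$ or $C$. The value of $L_0$ given by the proof is likely very large, because $\log L$ must exceed an absolute constant. The smallest valid $L_0$, quantitative width requirements, and other activations remain open.

## References

[1] C. Liu, H. Bi, L. Hui, X. Liu. Better NTK conditioning: a free lunch from (ReLU) nonlinear activation in wide neural networks. NeurIPS 2025. arXiv:2305.08813.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

[3] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS 2019.

[4] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.

[5] L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. arXiv:1912.13053.

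[6] S. Hayou, A. Doucet, J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.

[7] D. Terjék, D. González-Sánchez. MLPs at the EOC: spectrum of the NTK. arXiv:2501.13225.

[8] N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. arXiv:2002.01523.

[9] Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. arXiv:2012.11654.

[10] K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.

[11] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. arXiv:2009.10683.

[12] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. arXiv:2009.14397.

[13] P. Flajolet, A. Odlyzko. Singularity analysis of generating functions. SIAM J. Discrete Math. 3 (1990), 216–240.

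[14] J. Milnor. *Dynamics in One Complex Variable*, 3rd ed. Princeton, 2006.

[15] R. Schilling, R. Song, Z. Vondraček. *Bernstein Functions*, 2nd ed. De Gruyter, 2012.

## A Properties of the function $\rho$

For a small $\delta>0$, let
$$\Gamma=\{s:\ |s|\le1+\delta,\ |\arg(1-s)|\le2\pi/3,\ |\arg(1+s)|\le2\pi/3\},$$
with the points $\pm1$ included. We also use two discs in square-root coordinates:
$$U_-=\{|\xi|\le\delta\},\quad s=\xi^2-1;\qquad U_+=\{|\zeta|\le1/(4\gamma L)\},\quad s=1-\zeta^2.$$
Let $\Omega$ consist of $\Gamma$ and $U_-$, and let $\Omega_L$ consist of $\Omega$ and $U_+$. A series is *analytic* on such a domain if it continues analytically to $\Gamma\setminus\{\pm1\}$ and, in the coordinates $\xi$ and $\zeta$, to the relevant discs.

On $\Omega_L$, either $|\arg u|\le\pi/3$ or $|u|\le1/4$. Hence $|v|\asymp1/(1+|u|)$.

Put $w_l=1/(\gamma\sqrt{1-\rho_l})$. Then $|w_0|\ge1$ and $u=L/w_0$. Estimates at $s=1$ are understood by continuity.

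**Lemma A.1.** *For a small absolute $\delta$ and all $l\ge0$, the functions $\rho_l$, $a_l$ and $1/w_l$ are analytic on $\Omega$, and there*
$$|w_l|\asymp|w_0+l|\asymp|w_0|+l, \tag{6}$$
$$w_{l+1}=w_l+1+\frac3{2w_l}+O(|w_l|^{-2}),\qquad a_l=1-\frac3{w_l}+O(|w_l|^{-3}). \tag{7}$$
*For large $L$ and $l\le L+1$, the same holds on $\Omega_L$.*

*Proof.* Since $\arccos s=2\arcsin(\zeta/\sqrt2)=\pi-2\arcsin(\xi/\sqrt2)$, both $\rho$ and $\rho'$ are analytic in $\zeta$ near $s=1$ and in $\xi$ near $s=-1$. Expanding $\rho'$ and integrating gives
$$\rho'=1-3\gamma\zeta+O(\zeta^3),\qquad 1-\rho=\zeta^2\big(1-2\gamma\zeta+O(\zeta^3)\big).$$
So, in the coordinate $w=1/(\gamma\zeta)$, the map $\rho$ is analytic on some region $|w|\ge R$ and satisfies (7) there. Choose $R$ so large that each step $w_{l+1}-w_l$ taken from this region lies within $1/4$ of $1$.

The sector $\{|w|\ge R,\ |\arg w|\le\pi/3\}$ is then invariant. Orbits starting in it satisfy $\operatorname{Re}w_l\ge|w_0|/2+3l/4$ and $|w_l|\le|w_0|+5l/4$, which gives (6).

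On $U_+$ we have $|w_0|\ge4L$. For large $L$, induction gives $|w_l-w_0|\le5l/4\le|w_0|/2$ for $l\le L+2$, which gives (6) there.

It remains to treat the part of $\Omega$ where $|w_0|\le R$. As $\delta\downarrow0$, this part shrinks to a compact subset of the closed unit disc that omits $1$. On that subset $|\rho|<1$, because $[\rho]_0$ and $[\rho]_1$ are positive. For small $\delta$ we therefore have $|\rho|\le r_0<1$ on this part. By positivity of the coefficients,
$$|\rho_{l+1}(s)|\le\rho_l(r_0)<1,\qquad |\rho_{l+1}(s)-\rho_l(0)|\le1-\rho_l(0)\to0.$$
The last limit holds because $\rho(x)>x$ on $[0,1)$. Inside the unit disc $|\arg w|\le\pi/4$, so these orbits enter the sector after a bounded number of steps. Until then all the quantities are analytic and bounded, with $|w_l|\asymp1$, so (6) and (7) hold trivially. ∎

### A.1 Proof of Lemma 3.1

We work on $\Omega_L$. Write $W=w_0+L$, so that $v=w_0/W$ and $W(1-v)=L$.

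Summing (7) gives $w_l=w_0+l+O(\log(1+l/|w_0|))$. Together with (6), this yields
$$\sum_{l<L}\frac1{w_l}=\sum_{l<L}\frac1{w_0+l}+O(1/|w_0|)=\log(1+u)+O(1/|w_0|).$$
Also $\sum_{l<L}|w_l|^{-2}=O(1/|w_0|)$. Summing (7) again,
$$w_L=W+\tfrac32\log(1+u)+O(|\zeta|). \tag{8}$$

Let $e_l=w_l/4-1/8-k_l$. From (1), (7) and $\rho_{l+1}=1+O(|w_l|^{-2})$, we get
$$e_{l+1}=a_le_l+O(|w_l|^{-2}).$$
Consequently
$$w_{l+1}^3e_{l+1}=\big(1+O(|w_l|^{-2})\big)w_l^3e_l+O(|w_l|).$$
Since $e_0=w_0/4+O(1)$, iteration gives $w_L^3e_L=w_0^4/4+O(|w_0|^3+L|W|)$. Divide by $w_L^3$ and use (8), together with $L/|W|^2=O(|v|)$ and $|v|\log(2+|u|)=O(1)$. The result is
$$e_L=\tfrac14Wv^4+O(|v|). \tag{9}$$
Substituting (8) and (9) into $k_L=w_L/4-1/8-e_L$ proves (2).

The same estimates give
$$k_{L+1}-k_L=\frac14+\frac3{8w_L}+(1-a_L)e_L+O(|W|^{-2})=\frac14+\frac3{8w_L}+\frac34v^4+O(|v|/L).$$
The ratio $|1+u|/(1+\gamma L)$ lies between $c|\zeta|$ and $C$. So (8) gives $w_L(s)-w_L(0)=O(|w_0|)$, and therefore $1/w_L(s)-1/w_L(0)=O(|v|/L)$. This proves (3) with $\beta_L=\frac14+\frac3{8w_L(0)}$.

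For real $s$, (2) gives
$$\bar k_L\ge\frac14+\frac v4+\frac{3\log(1/v)}{8(L+1)}-\frac CL.$$
Using the second term when $v\ge L^{-1/2}$, and the third otherwise, proves (4). ∎

## B Coefficient inequalities

Let $\psi(\zeta)$ be analytic on the closed right half-plane, real on the real axis, and $O(1+|\zeta|)$. Moving Cauchy's contour onto the cut $s\in[1,\infty)$ gives
$$[\psi(\sqrt{1-s})]_j=\frac1\pi\int_0^\infty\frac{-\operatorname{Im}\psi(i\sqrt t)}{(1+t)^{j+1}}\,dt\qquad(j\ge1). \tag{10}$$
This also holds for $j=0$ if $\psi$ vanishes at infinity. Define
$$P=\frac{v+v^2+v^3}4,\qquad r=\frac3{3+3u+u^2},\qquad q=\frac{4v^2}{1+v+v^2+v^3},\qquad b=\frac1{1+\zeta}.$$
These rational functions of $\zeta$ vanish at infinity and have their poles in the open left half-plane. On $\Omega_L$ they are bounded, and $q=O(|v|^2)$. At $s=1$ we have $v=r=q=b=1$.

**Lemma B.1.** *We have $4P\gg v\gg v^2/2\gg0$, $r\gg v^2/2$ and $q\gg0$. Moreover, $[v]_j\le[v]_0\asymp1/L$, and for $j\ge1$,*
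$$[v]_j\ge c\min\{L^{-1}j^{-1/2},\,Lj^{-3/2}\},\qquad [b]_j\asymp-[\zeta]_j\asymp j^{-3/2},$$
$$0\le-[\log(1+u)]_j\le C\min\{j^{-1},\,Lj^{-3/2}\}.$$

*Proof.* At $u=iy$ with $y>0$, the values of $-\operatorname{Im}$ for $v,v^2,v^3,r$ are, respectively,
$$\frac y{1+y^2},\qquad\frac{2y}{(1+y^2)^2},\qquad\frac{3y-y^3}{(1+y^2)^3},\qquad\frac{9y}{9+3y^2+y^4}.$$
The second and third have positive sum. The first and fourth are at least half the second. Also, $4/q=u^2+3u+3+v$ has imaginary part $3y-y/(1+y^2)>0$. So (10) gives the coefficient orderings.

For the lower bounds, restrict (10) to $t\in[1/(2j),1/j]$. For the upper bounds, use $y/(1+y^2)\le y$ and $\arctan y\le\min\{y,\pi/2\}$. Finally, (10) shows that $[v]_j$ decreases in $j$, and $[v]_0=1/(1+\gamma L)$. ∎

**Lemma B.2 (Transfer).** *Let $E$ be a real power series, analytic on the domain named in each case. The constants may depend on $\delta$ and, in (a), on the finitely many exponents.*

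(a) *If $|E|\le\sum_tA_t|1-s^2|^{\alpha_t}$ on $\Gamma$, then $|[E]_j|\le C\sum_tA_tj^{-1-\alpha_t}$ for $j\ge1$.*

(b) *If $|E|\le A|v|+B|\zeta|$ on $\Omega_L$, then $\pm E\ll C(Av+Bb)$. When $A=0$, the hypothesis is needed only on $\Omega$.*

*Proof.* (a) This is the transfer argument of [13]. Apply Cauchy's formula on the boundary of $\Gamma$ with the discs of radius $\delta/(2j)$ about $\pm1$ removed. The small arcs contribute $O(\sum_tA_tj^{-1-\alpha_t})$. So do the straight edges, since $|s|^{-j}\le e^{-cjx}$ at distance $x$ from $\pm1$. The outer arcs contribute an exponentially small amount.

(b) For $j\le1$, Cauchy's estimate on $|s|=1/2$ gives $|[E]_j|\le C(A/L+B)$, as required. For $j\ge2$ we may subtract a linear polynomial.

Put $E_1=E-E(-1)(1-s)/2$. The Schwarz lemma on $U_-$ gives $|E-E(-1)|\le C(A/L+B)|\xi|$ there. Since $|v|\le C/(L|\zeta|)$, it follows that on $\Gamma$,
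$$|E_1|\le C\big(AL^{-1}|1-s^2|^{-1/2}+B|1-s^2|^{1/2}\big).$$
By (a), this settles the case $A=0$.

In general, the Schwarz lemma on $U_+$ gives $|E-E(1)|\le C(AL+B)|\zeta|$ there. Outside $U_+$, the same bound follows from the hypothesis. Hence, on $\Gamma$,
$$|E_1-E(1)(1+s)/2|\le C(AL+B)|1-s^2|^{1/2}.$$
Apply (a) to both bounds, take the smaller result, and use Lemma B.1. ∎

**Lemma B.3.** *The following hold for large $L$.*

(a) *There is an absolute $C_1>0$ such that $\tilde P=P+\frac{C_1}L(v+b)$ satisfies $[\bar k_L]_j\le[\tilde P]_j$ for all $j\ge1$.*

(b) $v\ll C\bar k_L$.

(c) *The series $T=q\bar k_L$ satisfies $T=v^2+O(|v|/L)$ on $\Omega_L$. Hence $T\ll v^2+\frac{C_2}Lv$ for an absolute $C_2>0$.*

(d) *If $H$ is analytic on $\Omega_L$ and $H=\frac34v^4+O(|v|/L)$ there, then*
$$k_{L+1}\gg(L+1-C/L)\,\bar k_L+H.$$

*Proof.* By Lemma B.2, the remainder in (2) lies between $-C(v+b)$ and $C(v+b)$ coefficientwise. Since $[\log(1+u)]_j\le0$ for $j\ge1$, part (a) follows.

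The same expansion and Lemma B.1 give
$$[k_L]_j\ge L[v]_j\Big(\tfrac14-C\big(j^{-1/2}+L^{-1}\big)\Big)\ge\tfrac L8[v]_j$$
for large $L$ and $j\ge j_0$, where $j_0$ is absolute. In particular, $[k_{L-1}]_{j_0}\ge c$ for large $L$. Dropping the term $l=0$ in (1) gives
$$k_L\gg k_{L-1}(\rho)\gg c\,(1/\pi+s/2)^{j_0}.$$
So $[k_L]_j\ge c'\ge c''L[v]_j$ for $0\le j<j_0$ as well. This proves (b).

For (c), multiply $\bar k_L=\frac14(1+v+v^2+v^3)+O(\log(2+|u|)/L)$ by $q=O(|v|^2)$, and apply Lemma B.2.

For (d), (3) and Lemma B.2 give $k_{L+1}-k_L\gg\beta_L+H-\frac CLv$. Now use $\beta_L>0$ and (b). ∎

## C Proofs of Theorems 4.1 and 3.2

Lemma B.3(a) omits the constant coefficient, so it controls $\tilde P[S]$ only on $\mathbf 1^\perp$. The next lemma recovers the missing direction.

**Lemma C.1.** *Let $A$ be a symmetric $n\times n$ matrix, $n\ge2$, with positive entries and constant diagonal $p$. Suppose that $B=(1/A_{ij})$ is negative semidefinite on $\mathbf 1^\perp$. If $A\succeq\mu I$ on $\mathbf 1^\perp$ with $\mu>0$, then*
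$$\lambda_{\min}(A)\ge\frac{p\mu}{2p-\mu}.$$

*Proof.* Testing on $\mathbf e_1-\mathbf e_2$ gives $\mu<p$. Let $\lambda=\lambda_{\min}(A)$, with unit eigenvector $\mathbf z$, and put $h=\mathbf 1^T\mathbf z$. We may assume $\lambda<\mu$.

Write $A-\lambda I=\sum_t\mathbf y_t\mathbf y_t^T$ with every $\mathbf y_t\perp\mathbf z$. Each $\mathbf z\odot\mathbf y_t$ then lies in $\mathbf 1^\perp$, so
$$h^2-\frac\lambda p=\mathbf z^T\big((A-\lambda I)\odot B\big)\mathbf z=\sum_t(\mathbf z\odot\mathbf y_t)^TB(\mathbf z\odot\mathbf y_t)\le0.$$

The vector $\mathbf z$ is orthogonal to the positive Perron vector of $A$, so it has entries of both signs. Choose $i$ with $hz_i\le0$. Testing $A-\mu I$ on $\mathbf z-h\mathbf e_i\in\mathbf 1^\perp$ gives
$$0\le(\lambda-\mu)(1-2hz_i)+h^2(p-\mu)\le\lambda-\mu+\frac\lambda p(p-\mu).$$
Rearranging proves the claim. ∎

Now take a normalized dataset and a large $L$. Write $\mu=\mu_L>0$ and $\epsilon=\frac34-\mu$. Testing on $\mathbf e_1-\mathbf e_2$ and using (4),
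$$\epsilon\ge\frac{\log L}{6L}. \tag{11}$$

**The first factor.** By Lemma B.3(a) and (S1), $\tilde P[S]\succeq\mu I$ on $\mathbf 1^\perp$. This matrix has positive entries and diagonal $p=\frac34+2C_1/L$.

As a function of $\zeta$, $\tilde P$ is positive on $[0,\infty)$ and is asymptotic to a positive multiple of $1/\zeta$ at infinity. Its imaginary part is negative on the positive imaginary axis, by the proof of Lemma B.1. By the maximum principle, it is negative throughout the open first quadrant. So $\tilde P$ has no zero in the closed right half-plane.

Formula (10) therefore applies to $1/\tilde P$ and gives $[1/\tilde P]_j\le0$ for $j\ge1$. By (S1) and Lemma C.1,
$$\tilde P[S]\succeq\nu I,\qquad\text{where}\quad\mu\ge\nu:=\frac{p\mu}{2p-\mu}\ge\frac{3\mu}{6-4\mu}-\frac{C\mu}L. \tag{12}$$

**The other two factors.** Since $q\gg0$ and $q=1$ at $s=1$, (S2) gives $T[S]\succeq\mu I$. Put
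$$\tilde v=v+\frac{C_2}Lv,\qquad\tilde r=r+\frac{C_2}Lv.$$
By Lemmas B.1 and B.3(c), both series dominate $T/2$. Hence
$$\tilde v[S]\succeq\tfrac\mu2I,\qquad\tilde r[S]\succeq\tfrac\mu2I. \tag{13}$$

**The product.** Let $H=\tilde P\tilde v\tilde r$. The three factors have diagonals at least $\frac34$, $1$ and $1$. The bound in (S2) is nondecreasing in each $d_t$ as long as all $d_t\ge\nu_{t,i}\ge0$. So (12) and (13) give
$$\lambda_{\min}(H[S])\ge\frac34-\Big(\frac34-\nu\Big)\Big(1-\frac\mu2\Big)^2\ge\frac34-\epsilon\,\frac{(1-\mu/2)^2}{1-2\mu/3}-\frac{C\mu}L.$$
We also have the identity
$$\Big(1-\frac{2\mu}3\Big)\Big(1-\frac{7\mu}{24}\Big)-\Big(1-\frac\mu2\Big)^2=\frac{\mu\epsilon}{18}\ge0.$$
It follows that
$$\lambda_{\min}(H[S])\ge\mu+\frac7{24}\mu\epsilon-\frac{C\mu}L.$$

**The smallest eigenvalue.** By (5), $H=\frac34v^4+O(|v|/L)$ on $\Omega_L$. Lemma B.3(d) and (S1) now yield
$$(L+2)\mu_{L+1}\ge(L+2)\mu+\mu\Big(\frac7{24}\epsilon-\frac CL\Big).$$
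By (11), the last bracket is at least $\epsilon/4$ once $L$ exceeds an absolute constant $L_0$. This is the first inequality of Theorem 4.1.

**Separation and the largest eigenvalue.** For two unit vectors with cosine $s\in(-1,1)$, (4) shows that $\mu_L=1-\bar k_L(s)$. The inequality just proved therefore gives
$$\tfrac14<\bar k_{L+1}(s)<\bar k_L(s),$$
which is Theorem 3.2. The Perron root of a positive matrix is strictly increasing in its entries. So for every dataset, normalized or not,
$$\frac{\lambda_{\max}(K_{L+1})}{L+2}<\frac{\lambda_{\max}(K_L)}{L+1}\qquad(L\ge L_0). \tag{14}$$

Finally, (2) gives $\bar k_L[S]\to\frac34I+\frac14\mathbf 1\mathbf 1^T$, whose condition number is $(n+3)/3$. ∎

## D Proof of Theorem 4.2

Put $\nu_i=\lambda_{\min}(K_L)/\big((L+1)\|\mathbf x_i\|^2\big)$. Since $\lambda_{\max}(K_L)\le\operatorname{tr}K_L$, we have
$$\bar k_L[S]\succeq\operatorname{diag}(\nu_i),\qquad0<\nu_i\le N/\kappa_L. \tag{15}$$

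The small depths are handled by two lemmas, proved in Appendix F.

**Lemma D.1.** *For each $L\ge1$ there is $R_L<1+2/L$ such that $\lambda_{\max}(K_{L+1})\le R_L\lambda_{\max}(K_L)$ for every dataset.*

**Lemma D.2.** *For each $L\ge1$ and each $R<1+2/L$ there is $C(L,R)$ such that $\lambda_{\min}(K_{L+1})\ge R\,\lambda_{\min}(K_L)$ for every dataset with $\kappa_L\ge C(L,R)N$.*

**Large depths.** Suppose $\kappa_L\ge2N$, so that $\nu_i\le\frac12$. By Lemma B.3(c), we may take $H=\frac34T^2$ in Lemma B.3(d). By (15) and (S2),
$$H[S]\succeq\tfrac34\operatorname{diag}(2\nu_i-\nu_i^2)\succeq\tfrac98\operatorname{diag}(\nu_i).$$
So $k_{L+1}[S]\succeq(L+2.1)\operatorname{diag}(\nu_i)$ for large $L$. Conjugating by $D$ and using (14) gives
$$\kappa_{L+1}\le\frac{L+2}{L+2.1}\,\kappa_L.$$

**Small depths.** Finitely many $L$ remain. For each, apply Lemma D.2 with some $R\in(R_L,1+2/L)$, and combine it with Lemma D.1. Altogether, there are absolute constants $c,C_0$ such that, for every $l\ge1$,
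$$\kappa_l\ge C_0N\quad\Longrightarrow\quad\kappa_{l+1}\le(1-c/l)\kappa_l.$$

**All deeper networks.** By (1) and (S2), $\lambda_{\min}(K_{l+1})\ge\lambda_{\min}(K_l)$. With Lemma D.1, this gives $\kappa_{l+1}\le3\kappa_l$ for all $l\ge1$. So at each step, either $\kappa_{l+1}<\kappa_l$ or $\kappa_{l+1}<3C_0N$. If $\kappa_L\ge3C_0N$, induction gives $\kappa_{L'}<\kappa_L$ for all $L'>L$. ∎

## E Proofs of Theorem 4.3 and Proposition 4.4

### E.1 Proof of Theorem 4.3

We first show that
$$1-\bar k_L(1-\tau)\asymp\min\{1,L\sqrt\tau\}\qquad(0<\tau\le1,\ L\ge1). \tag{16}$$
At $s=1-\tau$, (6) gives $1-a_l\asymp1/(\tau^{-1/2}+l)$. Also $1-\tau\le\rho_l\le1$. So every summand in (1) lies in $[0,1]$ and is at least $1-\tau-CL\sqrt\tau$, which proves the upper bound. Every summand with $l\le L/2$ is at most $\exp\big(-cL/(\tau^{-1/2}+L)\big)$. These are at least half of the summands, which proves the lower bound.

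Assume $\kappa_0<\infty$. Let $x_*^2=\min_i\|\mathbf x_i\|^2$ and $\lambda_0=\lambda_{\min}(K_0)$, so that $\lambda_0\ge x_*^2/\kappa_0$. Then $S\succeq\operatorname{diag}(\tau_i)$ with $\tau_i=\lambda_0/\|\mathbf x_i\|^2\le1$. Applying (S2) to each entrywise power of $S$ and summing gives
$$\bar k_L[S]\succeq\operatorname{diag}\big(1-\bar k_L(1-\tau_i)\big).$$
By (16) and the trace bound,
$$\frac{\lambda_{\min}(K_L)}{L+1}\ge c\,x_*^2\min\{1,L/\sqrt{\kappa_0}\},\qquad\frac{\lambda_{\max}(K_L)}{L+1}\le Nx_*^2.$$
This proves the upper bound on $\kappa_L$.

For the converse, take $n$ unit vectors in $\mathbb R^n$, all mutually orthogonal except for one pair with cosine $1-\tau$, where $\tau=2/(\kappa_0+1)$. Their Gram matrix has condition number $\kappa_0$. Moreover,
$$\lambda_{\min}(\bar k_L[S])\le1-\bar k_L(1-\tau),\qquad\lambda_{\max}(\bar k_L[S])\ge n\bar k_L(0).$$
The numbers $\bar k_L(0)$, $L\ge1$, are positive and tend to $\frac14$, so they are bounded below. Now apply (16). ∎

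### E.2 Proof of Proposition 4.4

(a) For orthonormal inputs, $\kappa_L=1+n\bar k_L(0)/(1-\bar k_L(0))$. For $L=0,\dots,4$, recursion (1) gives, to three decimals,
$$\bar k_L(0)=0,\quad0.159,\quad0.229,\quad0.265,\quad0.286.$$

(b) Take four vectors with norms $\tau,1,1,1/\tau$. Let them be mutually orthogonal, except that the second and third have the cosine $s_*$ at which $u=1$.

Let $F(x,y)$ be the symmetric $4\times4$ matrix with unit diagonal, entry $y$ in position $(2,3)$, and all other off-diagonal entries $x$. Put $h(x,y)=(F^{-1})_{11}$. As $\tau\to0$,
$$\kappa_l/N\to h\big(\bar k_l(0),\bar k_l(s_*)\big)>1\qquad(l=L,L+1).$$

By (2), $(\bar k_L(0),\bar k_L(s_*))\to(\frac14,\frac{15}{32})$ as $L\to\infty$, and $F$ is positive definite at this point. Since
$$(L+2)(\bar k_{L+1}-\bar k_L)=k_{L+1}-k_L-\bar k_L,$$
(3) shows that passing from $L$ to $L+1$ changes the two arguments by $\big((0,-\frac{11}{64})+o(1)\big)/L$.

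By symmetry, $\partial_yh=-2\big((F^{-1})_{12}\big)^2$. This is nonzero at the limit point. Otherwise, the first column of $F^{-1}$ would have the form $(z_1,0,0,z_4)$, and rows $2$ and $4$ of $F$ would give $z_1+z_4=0=z_1/4+z_4$, forcing the column to vanish.

Hence $h$ strictly increases from depth $L$ to depth $L+1$ when $L$ is large. Taking $\tau$ small finishes the proof. ∎

## F Technical proofs

### F.1 Proof of Lemma D.1

Put $\Lambda(\psi)=\lambda_{\max}(D\psi[S]D)$. This functional is subadditive and monotone under $\ll$. By the Perron–Frobenius theorem, it is also monotone under the pointwise order of nonnegative functions on $[-1,1]$. Since $(\Lambda(k_L)I-K_L)\odot a_L[S]\succeq0$, we have
$$\Lambda(k_{L+1})\le\Lambda(k_L)+\Lambda(\rho_{L+1}).$$
We use the values
$$\rho_1(0)=1/\pi,\qquad\rho_2(0)=0.4937\ldots,\qquad\rho_3(0)=0.6048\ldots,\qquad a_1(0)=0.6031\ldots$$

**Depth 1.** By convexity of $\rho$,
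$$\rho_2\le\tfrac1\pi+(1-\tfrac1\pi)\rho_1\ll(2-\tfrac1\pi)\rho_1\ll(2-\tfrac1\pi)k_1.$$
So $R_1=3-1/\pi$ works.

**Depth 2.** The function $\rho(x)-x$ is decreasing, and $\rho_2\ge1/\pi$ on $[-1,1]$. Also $k_2-\rho_2=a_1k_1\gg0.6/\pi>0.19$. Hence
$$\rho_3\le\rho_2+0.176\le0.99(\rho_2+0.19)\ll0.99\,k_2,$$
and $R_2=1.99$ works.

**Depths $L\ge3$.** Write $t_l=1-a_l=\arccos(\rho_l)/\pi$. We claim that on $[-1,1]$,
$$(2/L+t_L)k_L>\rho_{L+1}. \tag{17}$$
By (1), this gives $0<k_{L+1}<(1+2/L)k_L$. Compactness and pointwise monotonicity of $\Lambda$ then give the lemma. We prove (17) by induction.

*Base case $L=3$.* Put $y=\rho_1\in[0,1]$. For $l\ge1$, $\rho_l$ and $a_l$ are series in $y$ with nonnegative coefficients summing to $1$. Tangents at $0$ and chords over $[0,1]$ give
$$0.5+0.3y\le a_1\le0.5+0.5y,\qquad a_2\ge0.6,\qquad t_3\ge(1-y)/3,$$
$$\rho_2\ge0.318+0.5y,\qquad\rho_3\ge0.493+0.3y,\qquad\rho_4\le0.605+0.4y.$$
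Also $sa_0\ge s/2+s^2/\pi\ge-\pi/16>-0.2$. Therefore, successively,
$$k_1\ge y-0.2,\qquad k_2\ge0.218+0.9y+0.3y^2,\qquad k_3\ge0.62+0.84y+0.18y^2.$$
It follows that
$$(2/3+t_3)k_3\ge(1-y/3)k_3\ge0.62+0.47y>\rho_4.$$

*Bounds on the angles.* For $0<\theta\le\pi/2$, let $g(\theta)=\arccos\rho(\cos\theta)\le\theta$. Then
$$g'=\Big(1-\frac\theta\pi\Big)\frac{\sin\theta}{\sin g}\ge1-\frac\theta\pi,\qquad\theta-g\ge\frac{\cos g-\cos\theta}{\sin\theta}=\frac{1-\theta\cot\theta}\pi\ge\frac{\theta^2}{3\pi}.$$
So $t_l-t_l^2/2\le t_{l+1}\le t_l-t_l^2/3$ for $l\ge1$. Since $t_1\le1/2$, this implies $t_l\le3/(l+5)$.

*Induction step.* Write $t=t_L$ and $\rho_{L+2}/\rho_{L+1}=1+\varepsilon$. From (17) at depth $L$,
$$k_{L+1}\ge\frac{L+2}{2+Lt}\,\rho_{L+1}.$$
Since $t_{L+1}\ge t-t^2/2$, it suffices to show
$$\varepsilon(2+Lt)<\frac2{L+1}+2t-\frac{L+2}2t^2. \tag{18}$$
This is clear if $t=0$, so assume $t>0$.

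We have $t_{L+1}\le1/3$, and $(\tan\theta-\theta)/\theta^3$ is increasing. Thus
$$\varepsilon=\frac{\tan(\pi t_{L+1})}\pi-t_{L+1}\le6t_{L+1}^3\le\frac{54t}{(L+6)^2}.$$
Using $2+Lt\le5(L+2)/(L+5)$ and $(L+6)^2\ge16(L+2)$, the left side of (18) is at most $17t/(L+5)$.

Using $t\le3/(L+5)$ and $(L+5)^2\ge16(L+1)$, the right side is at least
$$\frac t{L+5}\Big(\frac{2(L+5)^2}{3(L+1)}+\frac L2+7\Big)\ge\frac t{L+5}\Big(\frac{32}3+7\Big)>\frac{17t}{L+5}.$$
This proves (18). ∎

### F.2 Proof of Lemma D.2

Fix $L\ge1$ and $\eta\in(0,1)$. In this proof, constants may depend on $L$. We first show that, for some integer $M$,
$$a_L\gg(1-\eta)\frac2{LM}\,\bar k_L^M. \tag{19}$$
Put $z_j=-[\zeta]_j\asymp j^{-3/2}$ for $j\ge1$.

**Coefficients of $\bar k_L^M$.** By (1) and (7), near $s=1$ we have $\bar k_L=1-\sigma\zeta+O(\zeta^2)$, with $\sigma=3\gamma L/2$. Elsewhere on the closed unit disc $|\bar k_L|<1$, since its first two coefficients are positive. After shrinking $\delta$, both $|\bar k_L|$ and $|e^{-\sigma\zeta}|$ are therefore at most $e^{-c|\zeta|}$ on $\Omega$. So, uniformly in $M\ge2$,
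$$\big|\bar k_L^M-e^{-M\sigma\zeta}\big|\le CM|\zeta|^2e^{-c(M-1)|\zeta|}\le C|\zeta|.$$
Formula (10) and $\sin x\le x$ give $[e^{-M\sigma\zeta}]_j\le M\sigma z_j$. By Lemma B.2(b) with $A=0$,
$$\frac2{LM}[\bar k_L^M]_j\le\Big(3\gamma+\frac CM\Big)z_j\qquad(j\ge1). \tag{20}$$

**Coefficients of $a_L$.** Near $s=1$, we have $a_L+3\gamma\zeta=1+O(|1-s|)$. Near $s=-1$, this function differs from its value at $-1$ by $O(|1+s|)$, because $a_L=a_{L-1}(\rho)$ and $\rho=O(|1+s|^{3/2})$. Subtracting the linear interpolant at $\pm1$ and applying Lemma B.2(a) gives
$$[a_L]_j=3\gamma z_j+O(j^{-2}).$$
Together with (20), this proves the inequalities in (19) for all $j\ge j_1(L,\eta)$ and all sufficiently large $M$.

Every coefficient of $a_L=\rho'(\rho_L)$ is positive, since $\rho'$ has infinitely many positive coefficients and $[\rho_L]_0,[\rho_L]_1>0$. As $[\bar k_L^M]_j\le1$, enlarging $M$ handles the finitely many $j<j_1$. This proves (19).

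**The eigenvalue bound.** Suppose $\kappa_L\ge MN/\eta$. By (15), $M\nu_i\le\eta$, and so
$$1-(1-\nu_i)^M\ge(1-\eta)M\nu_i.$$
Then (19), (S1) and (S2) give $a_L[S]\succeq(1-\eta)^2\frac2L\operatorname{diag}(\nu_i)$. A second application of (S2) yields
$$k_{L+1}[S]\succeq(L+1)\,\bar k_L[S]\odot a_L[S]\succeq(L+1)\Big(1+\frac{2(1-\eta)^3}L\Big)\operatorname{diag}(\nu_i).$$
Conjugate by $D$, and choose $\eta$ so that $1+2(1-\eta)^3/L\ge R$. ∎
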